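# Bayes-Optimal Coexistence Forces Fact Deletability in Split-Representation Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Saravanan (2026) constructs a decoder that memorizes $m$ facts at exponentially small excess rule risk and whose facts can be deleted unit by unit. We ask whether deletability belongs to that construction or follows from the risk alone. For an arbitrary ReLU layer of subexponential size on the rule–residual representation, with residual dimension $n$, we find a sharp threshold. If the excess risk is at most $e^{-\kappa n}$ with $\kappa>1/4$, then every fact has its own set of units, and any subset of facts can be cut out with exponentially small side effects. For every $\kappa<1/4$ this fails. Small risk also exposes the facts: each one has cosine at least $\sqrt{2\kappa}-o(1)$, up to sign, with some weight vector, and this constant is optimal. Finally, the Bayes-coexistence gap of the class is $\exp(-(1+o(1))n/(2k))$, where $k$ is the number of facts that the width forces onto one unit.

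## 1. Introduction

Deleting a memorized fact by removing neurons presupposes that the fact has neurons of its own. A designer can arrange this. An auditor who receives a finished model cannot, and must allow for units that are duplicated, cancel one another, or serve the rule and several facts at once.

Saravanan (2026) gives a model in which this difficulty can be stated exactly. The attention layer outputs a rule block and an independent Gaussian residual block, and three ReLU units per fact implant the facts at exponentially small population cost. Those units can be removed separately. Remark H.16 of that paper attributes this to the construction and makes no claim for other weights. Existing theorems that locate training points in weights assume a particular training outcome, such as a stationary point of the margin problem (Smorodinsky et al., 2024). This leaves a converse question: *must a decoder that comes this close to the Bayes risk be deletable, however its MLP was obtained?*

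The answer is yes above the risk exponent $1/4$ and no below it. Near-optimal risk forces all ReLU kinks near the origin to cancel, so each fact must be carried by units with distant hyperplanes. Beyond distance about $\sqrt{n/2}$, no hyperplane cuts off two facts. The same mechanism determines how much the weights reveal and how the coexistence gap depends on width.

## 2. Setup and Objectives

We use the Gaussian teacher and split attention heads of Saravanan (2026), restated in Appendix B. On input $X$, the heads output a rule statistic $S^\star(X)\in\mathbb R^r$ and an independent residual code $Z(X)\sim\mathcal N(0,I_n)$. Here $n$ is the dimension called $d_\perp$ in that paper. The Bayes rule is $f^\star=\langle\beta^\star,S^\star\rangle$.

Let $\mathcal T_{\rm split}(W,B)$ contain every decoder with these heads,

$$
f=c+\langle w^S,S^\star\rangle+\langle w^Z,Z\rangle+\sum_{j=1}^W\alpha_j\,\sigma\big(\langle a_j,S^\star\rangle+\langle b_j,Z\rangle-\tau_j\big),\tag{1}
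$$

where $\sigma$ is the ReLU and $|c|$, $\|(w^S,w^Z)\|$, $|\alpha_j|$, $\|(a_j,b_j)\|$, $|\tau_j|$ are at most $B$. Units may read both blocks. When $b_j\ne0$, put $u_j=b_j/\|b_j\|$.

A fact set $F_m=\{(X^\mu,\xi^\mu)\}_{\mu\le m}$ has i.i.d. locations $X^\mu\sim P_X$, codes $Z_\mu=Z(X^\mu)$, and residuals $\delta_\mu=\xi^\mu-f^\star(X^\mu)$. The residuals are deterministic, with $|\delta_\mu|$ between two positive constants. The excess rule risk and the Bayes-coexistence gap are

$$
\mathcal E(f)=\|f-f^\star\|^2_{L^2(P_X)},\qquad
\Delta_{F_m}(\mathcal T)=\inf\{\mathcal E(f):f\in\mathcal T,\ f(X^\mu)=\xi^\mu\ \forall\mu\}.
$$

Throughout, $n\to\infty$, $W\ge2$, $B\ge\sqrt n$, and

$$
M:=\max\{n,m,W,B\}=e^{o(n)}.\tag{2}
$$

**Definition 2.1 (Deletion scheme).** A deletion scheme for $f$ consists of pairwise disjoint sets $J_1,\dots,J_m\subseteq[W]$ and vectors $w_1,\dots,w_m\in\mathbb R^n$. For $U\subseteq[m]$, form $f^{(-U)}$ by *cutting* the units in $\bigcup_{\mu\in U}J_\mu$, that is, setting their $b_j$ to zero, and adding $\sum_{\mu\in U}w_\mu$ to $w^Z$. The scheme has accuracy $\eta$ if, for every $U$,

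$$
\max_{\mu\in U}|f^{(-U)}(X^\mu)-f^\star(X^\mu)|\le\eta,\qquad
\max_{\nu\notin U}|f^{(-U)}(X^\nu)-f(X^\nu)|\le\eta,\qquad
\mathcal E(f^{(-U)})\le\eta .
$$

The readout correction accounts for the identity $\sigma(-x)=\sigma(x)-x$, which lets a unit exchange a linear term with the readout.

## 3. Main Results

**Theorem 3.1 (Coexistence forces deletability).** *Fix $\kappa>1/4$. There is $c_\kappa>0$ such that, with high probability, every $f\in\mathcal T_{\rm split}(W,B)$ with $\mathcal E(f)\le e^{-\kappa n}$ has a deletion scheme of accuracy $e^{-c_\kappa n}$. The pair $(J_\mu,w_\mu)$ is an explicit function of $\kappa$, the weights, and $X^\mu$.*

*If moreover $a_j=0$ and $\tau_j\ge0$ for all $j$, the same accuracy is obtained by only zeroing the output coefficients of disjoint sets $J'_\mu$. The retained facts are then unchanged exactly.*

The high-probability event depends only on the fact locations, so $f$ may be chosen adversarially after seeing them. Deleting a fact requires no access to the other facts.

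**Theorem 3.2 (The exponent $1/4$ is sharp).** *Let $m\ge n$ be even, $W\ge m/2$, and $\delta_\mu=1$ for all $\mu$. With high probability there is an interpolant $f\in\mathcal T_{\rm split}(W,B)$ with $\mathcal E(f)\le e^{-(1/4-o(1))n}$ and the following property. Let $f'$ arise from $f$ by cutting any units and changing $c,w^S,w^Z$ and the $\alpha_j$ arbitrarily. If $f'(X^\mu)$ is within $1/4$ of $f^\star(X^\mu)$ for odd $\mu$ and within $1/4$ of $\xi^\mu$ for even $\mu$, then $\mathcal E(f')\ge c_0$, where $c_0>0$ depends only on $r$.*

Thus the worst-case risk after deletion jumps from exponentially small to constant as $\kappa$ falls through $1/4$.

**Theorem 3.3 (Coexistence forces exposure).**

*(i) There is a constant $C$ such that the following holds with high probability. For every interpolant $f\in\mathcal T_{\rm split}(W,B)$ with $\mathcal E(f)\le M^{-C}$ and every $\mu$, some unit $j$ satisfies $\alpha_j\delta_\mu>0$ and*

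$$
|\langle u_j,Z_\mu\rangle|\ge\sqrt{2\log(1/\mathcal E(f))-C\log M}-1.\tag{3}
$$

*In particular, for fixed $\kappa>0$, if $\mathcal E(f)\le e^{-(\kappa-o(1))n}$, every $Z_\mu$ has cosine at least $\sqrt{2\kappa}-o(1)$ with one of the vectors $\pm u_j$.*

*(ii) Fix $\kappa\in(0,1/2)$ and let $W\ge m$. A randomized construction gives, with high probability, an interpolant in $\mathcal T_{\rm split}(W,B)$ with $\mathcal E(f)\le e^{-(\kappa-o(1))n}$. For any procedure mapping its weights to $e^{o(n)}$ unit vectors, with high probability none of these has cosine above $\sqrt{2\kappa}+o(1)$ with any $Z_\mu$.*

**Theorem 3.4 (Exact width law).** *Let $m_+$ and $m_-$ count the positive and negative residuals. Let $k$ be the least positive integer with $\lceil m_+/k\rceil+\lceil m_-/k\rceil\le W$. If $k\log M=o(n)$, then with high probability*

$$
\Delta_{F_m}\big(\mathcal T_{\rm split}(W,B)\big)=\exp\Big(-(1+o(1))\frac{n}{2k}\Big).\tag{4}
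$$

Saravanan (2026) proves that $3m$ units achieve exponent $25/128$. By (4), $m$ units achieve $1/2$, no subexponential width does better, and $m-1$ units achieve exactly $1/4$ when $m\ge3$. When $1\ll W\ll m$, formula (4) reads $\log(1/\Delta_{F_m})\sim Wn/(2m)$, which is half the number of MLP weights per fact.

## 4. Proof Roadmap and Implications

The hypothesis is an average over inputs, while the conclusions concern individual units at individual points. The proof passes from one to the other in three steps.

1. Restricting the network to random lines shows that every cluster of nearly coincident kinks near the origin has negligible total coefficient (Appendix C). The loss is polynomial in the width, and the units need not be separated.
2. A unit that reads the rule block has a threshold that moves with $S^\star$, so it may be distant for one input and central for another. We show that such units cross the central region only in cancelling groups. A single readout correction therefore serves all typical inputs (Appendix D).
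3. The surviving units are distant, and Gaussian geometry limits the number of facts each can reach (Appendix E).

Appendix F gives the matching constructions. For auditing, the results cut both ways: the risk bound that guarantees a fact can be removed also guarantees that it is visible in the weights beforehand.

## A. Exact Novelty Boundary and Relation to Prior Theory

### A.1. What This Paper Proves

The contributions are the implication from small risk to deletability, its threshold, the optimal exposure cosine, and the width law. To our knowledge, no earlier theorem derives selective deletability from population risk and a size bound alone.

### A.2. Relation to Rules-and-Facts Theory

Farné et al. (2026) introduced the rules-and-facts problem and analyzed linear, random-feature and kernel learners. The decoder, split representation, coexistence gap and deletion by zeroing coefficients come from Saravanan (2026). That paper proves deletability for one predictor, and its lower bound concerns lazy models. Our converse statements cover every MLP on the split representation that satisfies (2).

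### A.3. Relation to Localization and Reconstruction

Maini et al. (2023) find experimentally that memorized examples depend on few neurons. Ghosal et al. (2025) prove entanglement results for linear networks and design training that isolates memorization.

Haim et al. (2022) reconstruct data from the stationarity conditions of margin maximization. Under those conditions, Smorodinsky et al. (2024) prove membership inference in high dimension and, with further assumptions, reconstruction in dimension one. Brown et al. (2021) show that accuracy can force a model to retain information about its data, in the sense of mutual information. Theorem 3.3 assumes no stationarity, says which weights carry each fact, and has a matching bound.

### A.4. Relation to Kink Rigidity and Memorization Capacity

Appendix C borrows the use of random lines and clusters of nearly parallel units from the query-learning algorithm of Chen et al. (2021). Shmalo (2026) bounds kink coefficients by the Lipschitz constant, and Berner et al. (2019) prove inverse stability in a Sobolev norm. Both hypotheses control derivatives, which an excess-risk bound does not.

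Interpolation alone needs only $O(\lceil m/n\rceil)$ units (Baum, 1988; Bubeck et al., 2020). Storing several points of one sign behind one distant hyperplane, as in Lemma F.1, is an idea of Bubeck et al. (2021). The new part of Theorem 3.4 is that no network in the class improves on its exponent.

### A.5. Claims Deliberately Not Made

The heads are those of the split representation; heads adapted to the facts are not covered. We do not show that training reaches any given risk, and we do not decide the case $\kappa=1/4$. Deletion holds up to exponentially small error and concerns outputs, so it does not certify information-theoretic erasure. Theorem 3.2 rules out the edits it lists, but not retraining of input weights.

## B. Formal Setup, Assumptions, and Notation

### B.1. Teacher and Split Representation

The tokens $x_1,\dots,x_L$ are independent $\mathcal N(0,I_d)$ vectors, and $\bar x_t=(x_t,e_t)$ appends the position. The teacher statistics are

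$$
S^\star_a(X)=\sum_{t<L}\psi\big(\langle q_a^\star,\bar x_L\rangle\langle k_a^\star,\bar x_t\rangle\big)\langle v_a^\star,\bar x_t\rangle,\qquad a\in[r].
$$

Here $L$, $r$ and $\psi\not\equiv0$ are fixed. The map $\psi\in C^2$ has bounded first and second derivatives and $\psi(0)=0$. The teacher vectors and $\beta^\star$ have bounded norm.

Let $U_\star\subseteq\mathbb R^d$ be the span of the content parts of the teacher vectors. The code $Z$ lists $n$ orthonormal coordinates of $x_1$ in $U_\star^\perp$. Theorem D.9 of Saravanan (2026) gives heads with output $(S^\star,\gamma_\psi Z,0)$ for a constant $\gamma_\psi\ne0$. We absorb $\gamma_\psi$ into the weights, which changes budgets by a constant factor.

Let $V\in\mathbb R^p$, with $p\le3rL$, list the coordinates of all tokens in $U_\star$. Then $V$ and $Z$ are independent standard Gaussians. Moreover $S^\star=\mathsf S(V)$ for a $C^2$ map $\mathsf S$, and the chain rule gives

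$$
\|D\mathsf S(v)\|+\|D^2\mathsf S(v)\|\le C(1+\|v\|)^3.\tag{5}
$$

### B.2. Conventions and Gaussian Estimates

Constants may depend on the fixed teacher bounds and the bounds on $|\delta_\mu|$, and $n$ is taken large. **We write $a\lesssim b$ for $a\le M^Cb$ with $C$ constant.** Put $\Gamma=\sqrt{8\log M}=o(\sqrt n)$. For functions on $\mathbb R^n$, $\|\cdot\|_2$ is the standard Gaussian $L^2$ norm.

For $G\sim\mathcal N(0,1)$ and $t\ge0$, each of $\mathbb P(G\ge t)$, $\mathbb E\,\sigma(G-t)^2$ and $\mathbb P(\|Z\|\ge\sqrt n+t)$ is at most $e^{-t^2/2}$. The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie in $[\sqrt b-\sqrt a-t,\sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

**Lemma B.1 (Generic position).** *With high probability:*

*(a) $\|V(X^\mu)\|^2\le16\log M$ for all $\mu$;*

*(b) for all $k\ge1$ and unit vectors $u$, if $|\langle u,Z_\mu\rangle|\ge T$ for $k$ different facts, then $T\le\sqrt{n/k}+\Gamma$.*

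*In particular, $\|Z_\mu\|\le\sqrt n+\Gamma\le2\sqrt n$.*

*Proof.* Since $\mathbb Ee^{\|V\|^2/4}=2^{p/2}$, (a) fails with probability $O(mM^{-4})$. There are at most $(2m)^k$ signed sums of $k$ distinct codes. Each has norm above $\sqrt k(\sqrt n+\sqrt k\,\Gamma)$ with probability at most $M^{-4k}$. A union bound over all $k$ shows that with high probability none does. Under the hypothesis of (b), one such sum has inner product at least $kT$ with $u$. Hence $kT\le\sqrt{kn}+k\Gamma$. ∎

## C. Proof of the Kink-Cancellation Inequality

Call a function $\varphi$ on $\mathbb S^{n-1}\times\mathbb R$ *even* if $\varphi(-u,-t)=\varphi(u,t)$. An *$R$-test function* is an even function that is bounded by $1$, is $1$-Lipschitz for the Euclidean distance, and vanishes when $|t|\ge R$.

**Proposition C.1 (Near kinks cancel).** *Let $h(z)=\ell(z)+\sum_{j\le W}c_j\sigma(\langle u_j,z\rangle-t_j)$, with $\ell$ affine and $\|u_j\|=1$. Let $R\ge1$ and $K\ge\max\{W,R,\sum_j|c_j|\}$. For an absolute constant $C$ and every $R$-test function $\varphi$,*

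$$
\Big|\sum_jc_j\varphi(u_j,t_j)\Big|\le CK^7\big(e^{R^2/2}\|h\|_2^2\big)^{1/6}.
$$

*Proof.* Put $\eta=e^{R^2/4}\|h\|_2$ and $\theta_j=(u_j,t_j)$. Fix $0<\rho\le1/(48K^4)$.

**Step 1: Clusters.** Join $i$ and $j$ when $\min_\pm\|\theta_i\pm\theta_j\|\le\rho$. A connected component contributes to the sum only if it contains a unit $\theta=(u,t)$ with $|t|<R$. Fix such a component $\mathcal C$ and such a unit. Replacing $\theta_i$ by $-\theta_i$ changes only $\ell$ and preserves $\varphi(\theta_i)$. Choosing signs along a spanning tree, we may assume

$$
\|\theta_i-\theta\|\le K\rho\qquad(i\in\mathcal C).\tag{6}
$$

**Step 2: A line that isolates the cluster.** Let $y$ be standard Gaussian in $u^\perp$, and define

$$
z(x)=y+(t+x)u,\qquad H(x)=h(z(x)),\qquad \ell_j(x)=\langle u_j,z(x)\rangle-t_j .
$$

The slope of $\ell_j$ is $\lambda_j=\langle u_j,u\rangle$. For $i\in\mathcal C$ we have $1/2\le1-K\rho\le\lambda_i\le1$. Let $x_i$ be the root of $\ell_i$, and put $\omega=\rho/(32K^3)$. We claim that each of the following events has probability at least $3/4$:

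- (a) $|x_i|\le1/(2R)$ for all $i\in\mathcal C$;
- (b) $|\ell_j(x_i)|>\omega$ for all $i\in\mathcal C$ and $j\notin\mathcal C$;
- (c) $\int_{|x|\le1/R}H(x)^2\,dx\le48\eta^2$.

For (a), write $\ell_i(0)=\langle u_i-u,y\rangle+(\lambda_i-1)t+(t-t_i)$. By (6), $\mathbb E|x_i|\le2K\rho(R+2)\le6K^2\rho$. Markov's inequality and a union bound give failure probability at most $12K^4\rho\le1/4$.

For (b), let $\lambda=\lambda_j/\lambda_i$. The vector $u_j-\lambda u_i$ is orthogonal to $u$, so

$$
\ell_j(x_i)=\ell_j(x_i)-\lambda\ell_i(x_i)=\langle u_j-\lambda u_i,y\rangle-(t_j-\lambda t_i).
$$

This is a possibly degenerate Gaussian variable with second moment $D^2$, where $D=\|\theta_j-\lambda\theta_i\|\ge\big|1-|\lambda|\big|$. Since $j\notin\mathcal C$ and $\|\theta_i\|\le R+2$,

$$
\rho<\min_\pm\|\theta_j\pm\theta_i\|\le D+\big|1-|\lambda|\big|\,\|\theta_i\|\le4KD .
$$

A Gaussian variable with second moment $1$ has density at most $1$ on $[-1/2,1/2]$. Indeed, either its standard deviation is at least $1/2$, or its mean is at distance at least $0.36$ from that interval, in which case the density there is at most $(0.36\sqrt{2\pi e})^{-1}$. Hence $\mathbb P(|\ell_j(x_i)|\le\omega)\le2\omega/D\le1/(4K^2)$. There are at most $K^2$ pairs.

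For (c), the standard normal density at $t+x$ is at least $e^{-R^2/2}/12$ when $|x|\le1/R$. The integral therefore has expectation at most $12\eta^2$, and Markov's inequality applies.

**Step 3: Integration by parts.** Fix $y$ satisfying (a)–(c). Mollify, at scale $\omega/2$, the indicator of the $\omega/2$-neighborhood of $\{x_i:i\in\mathcal C\}$. The resulting function $\Psi$ equals $1$ at each $x_i$, is supported within distance $\omega$ of these points, and satisfies $|\Psi''|\le C\omega^{-2}$.

By (a), its support lies in $[-1/R,1/R]$. By (b) and $|\lambda_j|\le1$, no $\ell_j$ with $j\notin\mathcal C$ vanishes on this support. The distributional second derivative of $\sigma(\ell_i)$ is a point mass $\lambda_i$ at $x_i$. Using (c),

$$
\Big|\sum_{i\in\mathcal C}c_i\lambda_i\Big|=\Big|\int H\Psi''\Big|\le CK^6\rho^{-2}\eta .
$$

By (6), $|\varphi(\theta_i)-\lambda_i\varphi(\theta)|\le2K\rho$. Summing over at most $K$ components gives

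$$
\Big|\sum_jc_j\varphi(\theta_j)\Big|\le CK^7\rho^{-2}\eta+2K^2\rho .
$$

Take $\rho=\eta^{1/3}$, or let $\rho\downarrow0$ if $\eta=0$. If $\eta^{1/3}>1/(48K^4)$, the trivial bound $K$ suffices. ∎

## D. Near–Far Decomposition of Low-Risk Decoders

### D.1. Slices and Admissible Scales

Fix $f\in\mathcal T_{\rm split}(W,B)$ and regard $g=f-f^\star$ as a function of $(s,z)\in\mathbb R^r\times\mathbb R^n$. In this appendix and the next, $j$ ranges over the units with $b_j\ne0$. Set

$$
c_j=\alpha_j\|b_j\|,\qquad t_j(s)=\frac{\tau_j-\langle a_j,s\rangle}{\|b_j\|}.
$$

Unit $j$ then equals $c_j\sigma(\langle u_j,z\rangle-t_j(s))$, and the rest of $g$ is affine in $z$. Both $\sum_j|c_j|$ and $\sum_j|c_j|\operatorname{Lip}(t_j)$ are at most $M^3$.

**Definition D.1 (Admissible scales).** Let $C_0=3rL+22$. Positive numbers $(R,\varepsilon)$ are admissible for $f$ if

$$
R\le M,\qquad e^{-R^2/16}\le\varepsilon\le1/M,\qquad \mathcal E(f)\le\varepsilon^{C_0}e^{-R^2/2}.
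$$

Fix such a pair, and note that $R\ge4$. No implied constant below depends on $R$ or $\varepsilon$. Let $\mathcal B=\{v:\|v\|^2\le16\log(1/\varepsilon)\}$. This ball has radius at most $M$, and $\mathbb P(V\notin\mathcal B)\le2^{p/2}\varepsilon^4$. Define

$$
Q(s)=\|g(s,\cdot)\|_2,\qquad N(s)=\sup_\varphi\Big|\sum_jc_j\varphi(u_j,t_j(s))\Big|,
$$

where the supremum is over $R$-test functions. Both $Q$ and $N$ have Lipschitz constant $\lesssim1$.

**Lemma D.2 (Cancellation on every typical slice).** *For all $s\in\mathsf S(\mathcal B)$, $Q(s)+N(s)\lesssim\varepsilon$.*

*Proof.* Let $v\in\mathcal B$. The ball of radius $\varepsilon$ about $v$ has Gaussian measure at least $C^{-1}\varepsilon^pe^{-(\|v\|+1)^2/2}\ge C^{-1}e^{-1}\varepsilon^{p+16}$. By independence, $\mathbb E\,Q(\mathsf S(V))^2=\mathcal E(f)$. Some $v'$ in this ball therefore has $e^{R^2/2}Q(\mathsf S(v'))^2\lesssim\varepsilon^6$. Proposition C.1 with $K=M^3$ gives $N(\mathsf S(v'))\lesssim\varepsilon$. By (5), $\|\mathsf S(v)-\mathsf S(v')\|\lesssim\varepsilon$, so both bounds pass to $\mathsf S(v)$. ∎

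Call a set $J$ of units *separated* if $\min_\pm\|u_i\pm u_j\|\ge M^{-3}$ whenever $i\in J$ and $j\notin J$. The set of all units is separated. For separated $J$, the function

$$
\pi(u)=\sigma\big(1-M^3\operatorname{dist}(u,\{\pm u_j:j\in J\})\big)
$$

is even and $M^3$-Lipschitz, and $\pi(u_j)=\mathbf 1_{j\in J}$. Suppose $\varphi$ is even, vanishes for $|t|\ge R$, and has supremum norm and Lipschitz constant at most $A$. Rescaling $\pi\varphi$ to a test function gives

$$
\Big|\sum_{j\in J}c_j\varphi(u_j,t_j(s))\Big|\lesssim A\,N(s)\qquad(s\in\mathbb R^r).\tag{7}
$$

### D.2. The Linear Part Barely Depends on the Rule Block

Write $\bar t$ for $t$ clipped to $[-1,1]$. Define

$$
\chi(t)=\frac{1-\bar t}{2},\qquad w_J(s)=\sum_{j\in J}c_j\chi(t_j(s))\,u_j,\qquad w_J=w_J(\mathsf S(0)).\tag{8}
$$

**Lemma D.3 (No net crossing).** *If $J$ is separated and $v\in\mathcal B$, then $\|w_J(\mathsf S(v))-w_J\|\lesssim\sqrt\varepsilon$.*

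*Proof.* Let $T=\lceil\varepsilon^{-1/2}\rceil$, and consider the polygonal path with vertices $\mathsf S(iv/T)$ for $0\le i\le T$. By the second-derivative bound in (5), each of its points is within distance $\lesssim T^{-2}\le\varepsilon$ of $\mathsf S(\mathcal B)$. Hence $N\lesssim\varepsilon$ on the whole path.

Along one edge each $t_j$ is affine, so each $\bar t_j$ is monotone, and their variations sum to at most $2W$. Put $\omega=1/(4W+4)$. Divide the edge into at most $2W/\omega$ pieces, on each of which every $\bar t_j$ varies by at most $\omega$. Let $s,s'$ be the ends of one piece.

The at most $W$ numbers $|\bar t_j(s)|$ avoid some interval $(t_*-2\omega,t_*+2\omega)\subseteq(0,1)$. Let $\chi_*$ equal $1/2$ on $[0,t_*-\omega]$, vanish on $[t_*+\omega,\infty)$, and be linear in between. Extend it by $\chi_*(-t)=1-\chi_*(t)$. No $\bar t_j$ enters a sloping part of $\chi_*$ along the piece, so

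$$
\chi_*(t_j(s))=\chi_*(t_j(s'))\quad\text{for every }j.\tag{9}
$$

The difference $\chi-\chi_*$ is odd and vanishes for $|t|\ge1$. Thus for each unit vector $e$, inequality (7) applies to $\varphi(u,t)=\langle e,u\rangle(\chi-\chi_*)(t)$ with $A\lesssim1$. Apply it at $s$ and at $s'$, and subtract using (9). This gives $\|w_J(s)-w_J(s')\|\lesssim\varepsilon$. The path has $\lesssim\varepsilon^{-1/2}$ pieces in total, and summing over them proves the claim. ∎

### D.3. The Decomposition

Define

$$
\sigma^\circ(x,t)=\sigma(x-t)-\sigma(-t)-x\chi(t),\qquad \zeta(t)=\min\{1,\sigma(|t|-R+1)\}.
$$

The identities $\sigma(-x)=\sigma(x)-x$ and $\chi(-t)=1-\chi(t)$ give $\sigma^\circ(-x,-t)=\sigma^\circ(x,t)$. For $t\ge1$ we have $\sigma^\circ(x,t)=\sigma(x-t)$. Therefore

$$
0\le\zeta(t)\sigma^\circ(x,t)\le\sigma(|x|-R+1).\tag{10}
$$

The *far part* of unit $j$ is

$$
\Phi_j(s,z)=c_j\,\zeta(t_j(s))\,\sigma^\circ(\langle u_j,z\rangle,t_j(s)).
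$$

By (10), $\alpha_j\Phi_j\ge0$, and $\Phi_j$ vanishes unless $|\langle u_j,z\rangle|>R-1$. Also,

$$
\|\Phi_j(s,\cdot)\|_2^2\le2c_j^2e^{-(R-1)^2/2}\le2c_j^2\varepsilon^2.\tag{11}
$$

Cutting the units in $J$ and adding $w_J$ to the readout subtracts from $f$ the function

$$
g_J(s,z)=\sum_{j\in J}c_j\big[\sigma(\langle u_j,z\rangle-t_j(s))-\sigma(-t_j(s))\big]-\langle w_J,z\rangle .
$$

**Theorem D.4 (Only far parts survive).** *For all $s\in\mathsf S(\mathcal B)$, all $z\in\mathbb R^n$, and every separated $J$,*

$$
\Big|g(s,z)-\sum_j\Phi_j(s,z)\Big|\lesssim\varepsilon(1+\|z\|),\tag{12}
$$

$$
\Big|g_J(s,z)-\sum_{j\in J}\Phi_j(s,z)\Big|\lesssim\sqrt\varepsilon\,(1+\|z\|).\tag{13}
$$

*Proof.* For fixed $z$, the function $\varphi_z(u,t)=(1-\zeta(t))\sigma^\circ(\langle u,z\rangle,t)$ satisfies the hypotheses of (7) with $A=C(1+\|z\|)$. By the definitions,

$$
g_J(s,z)=\langle w_J(s)-w_J,z\rangle+\sum_{j\in J}\Phi_j(s,z)+\sum_{j\in J}c_j\varphi_z(u_j,t_j(s)).
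$$

By (7) and Lemma D.2, the last sum has absolute value $\lesssim\varepsilon(1+\|z\|)$. Lemma D.3 now gives (13).

For (12), let $J$ contain all units. Then $g-g_J$ is affine in $z$, so

$$
g(s,z)-\sum_j\Phi_j(s,z)=a(s)+\langle b(s),z\rangle+E(s,z),\qquad |E(s,z)|\lesssim\varepsilon(1+\|z\|).
$$

Take Gaussian $L^2$ norms in $z$. Lemma D.2 and (11) give $(a(s)^2+\|b(s)\|^2)^{1/2}\lesssim\varepsilon$, which proves (12). ∎

## E. Proof of Forced Deletability and Forced Exposure

We work on the event of Lemma B.1. By part (a), every fact has $V(X^\mu)\in\mathcal B$ for every admissible pair.

### E.1. Proof of Theorem 3.1

**Step 1: Scales.** We may assume $\kappa\le1/2$. Put

$$
\kappa'=\frac{\kappa+1/4}{2},\qquad R=\sqrt{2\kappa'n},\qquad \varepsilon=e^{-(\kappa-\kappa')n/C_0}.
$$

This pair is admissible by (2) and the inequalities $(\kappa-\kappa')/C_0\le1/176<\kappa'/8$.

**Step 2: Private units.** For each $\mu$, choose $R_\mu\in(R-2,R-1)$ at distance at least $1/(2W+2)$ from all the numbers $|\langle u_j,Z_\mu\rangle|$. Set

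$$
J_\mu=\{j:|\langle u_j,Z_\mu\rangle|>R_\mu\},\qquad w_\mu=w_{J_\mu}.
$$

For $i\in J_\mu$ and $j\notin J_\mu$ we have $\|u_i\pm u_j\|\,\|Z_\mu\|\ge1/(W+1)$, so $J_\mu$ is separated. Since $\kappa'>1/4$, we have $R-2>\sqrt{n/2}+\Gamma$. Lemma B.1(b) with $k=2$ shows that the sets $J_\mu$ are disjoint. Consequently

$$
f^{(-U)}=f-\sum_{\mu\in U}g_{J_\mu}.\tag{14}
$$

**Step 3: Values at the facts.** At $X^\nu$, the far part $\Phi_j$ vanishes unless $j\in J_\nu$. Equations (12) and (13) therefore give

$$
\big|g_{J_\mu}(X^\nu)-\mathbf 1_{\mu=\nu}\,g(X^\nu)\big|\lesssim\sqrt\varepsilon .
$$

By (14) and $m\le M$, both pointwise errors in Definition 2.1 are $\lesssim\sqrt\varepsilon$, for every $U$.

**Step 4: Risk.** By (11) and (13), $\mathbb E[g_{J_\mu}^2\mathbf 1_{V\in\mathcal B}]\lesssim\varepsilon$. Everywhere $|g_{J_\mu}|\le2M^3\|Z\|$, so independence gives $\mathbb E[g_{J_\mu}^2\mathbf 1_{V\notin\mathcal B}]\lesssim\varepsilon^4$. Hence $\mathcal E(f^{(-U)})\lesssim\varepsilon$. Since $M^C=e^{o(n)}$, we may take $c_\kappa=(\kappa-\kappa')/(3C_0)$.

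**Step 5: Residual-only networks.** Suppose $a_j=0$ and $\tau_j\ge0$ for all $j$, so that the $t_j$ are nonnegative constants. Choose an open subinterval of $(R-1,R)$ of length $1/(W+1)$ that contains no $t_j$, and let $R'$ be its midpoint. Let $\zeta'$ be the function of $|t|$ that is $0$ below this interval, $1$ above it, and linear across it. Apply (7) to $(\zeta-\zeta')(t)\,\sigma^\circ(\langle u,z\rangle,t)$. Together with Lemma D.2 and (12), this gives

$$
\Big|g(X^\mu)-\sum_{j\in J'_\mu}c_j\sigma(\langle u_j,Z_\mu\rangle-t_j)\Big|\lesssim\varepsilon,
\qquad J'_\mu=\{j:R'<t_j<\langle u_j,Z_\mu\rangle\}\subseteq J_\mu .
$$

A unit of $J'_\mu$ that was active at another fact $X^\nu$ would lie in $J_\nu$, which is impossible. Each of these units has $L^2$ norm $\lesssim\varepsilon$, as in (11). Zeroing their output coefficients therefore has all the stated properties. ∎

### E.2. Proof of Theorem 3.3(i)

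Choose a constant $C_1\ge1$ so large that, with $\varepsilon=M^{-C_1}$, the error in (12) at every fact is less than $\min_\mu|\delta_\mu|$. Put $C=2C_0C_1$ and

$$
R=\min\Big\{M,\ \sqrt{2\log(1/\mathcal E(f))-C\log M}\Big\}.
$$

If $\mathcal E(f)\le M^{-C}$, then $R^2\ge16C_1\log M$, and $(R,\varepsilon)$ is admissible. Since $g(X^\mu)=\delta_\mu$, equation (12) yields a unit $j$ with $\delta_\mu\Phi_j(X^\mu)>0$. By (10), $\alpha_j\delta_\mu>0$ and $|\langle u_j,Z_\mu\rangle|>R-1$. The case $R=M$ is impossible because $\|Z_\mu\|\le2\sqrt n<M-1$. This proves (3). Dividing by $\|Z_\mu\|\le\sqrt n+\Gamma$ gives the cosine bound. ∎

## F. The Width Law and Sharpness

### F.1. Several Facts on One Unit

**Lemma F.1 (Grouped units).** *Fix a partition of $[m]$ into at most $W$ groups, each with at most $k$ facts and with residuals of one sign. Assume $k\log M=o(n)$. With high probability there is an interpolant*

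$$
f=f^\star+\sum_I\alpha_I\,\sigma(\langle b_I,Z\rangle-\sqrt n)\in\mathcal T_{\rm split}(W,B),\qquad\alpha_I=\pm1,
$$

*in which the activation of group $I$ is $|\delta_\mu|$ at facts $\mu\in I$ and zero at all other facts. Both $\mathcal E(f)$ and the probability that some unit is active on a fresh input are at most $e^{-(1-o(1))n/(2k)}$.*

*Proof.* Let $\alpha_I$ be the sign of the group. Let $b_I$ be the minimum-norm solution of $\langle b_I,Z_\mu\rangle=\sqrt n+|\delta_\mu|$ for $\mu\in I$. With high probability, the code matrix of every group has least singular value at least $\sqrt n-\sqrt k-\Gamma$. Then $\|b_I\|\le(1+o(1))\sqrt k\le B$.

For $\nu\notin I$, the code $Z_\nu$ is independent of $b_I$. A union bound gives $|\langle b_I,Z_\nu\rangle|\le\Gamma\|b_I\|=o(\sqrt n)$ for all such pairs, so the unit is inactive there.

On a fresh input, unit $I$ is active with probability at most $e^{-n/(2\|b_I\|^2)}$, and its second moment is at most $\|b_I\|^2e^{-n/(2\|b_I\|^2)}$. Summing over groups costs a factor $M^C=e^{o(n/k)}$. ∎

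### F.2. Proof of Theorem 3.4

Lemma F.1 gives the upper bound on the gap. For the lower bound, let $f$ be any interpolant in the class. If $\mathcal E(f)>M^{-C}$, then $\log(1/\mathcal E(f))\le C\log M=o(n/k)$ and we are done.

Otherwise, assign to each fact a unit given by Theorem 3.3(i). Facts of opposite signs receive different units. Some unit receives at least $k$ facts. This is trivial for $k=1$. For $k\ge2$, its failure would give $W\ge\lceil m_+/(k-1)\rceil+\lceil m_-/(k-1)\rceil$, contradicting the minimality of $k$. By (3) and Lemma B.1(b),

$$
\sqrt{2\log(1/\mathcal E(f))-C\log M}\le\sqrt{n/k}+\Gamma+1 .
$$

Since $k\log M=o(n)$, this gives $\log(1/\mathcal E(f))\le(1+o(1))n/(2k)$, uniformly in $f$. ∎

### F.3. Proof of Theorem 3.2

Apply Lemma F.1 to the pairs $\{2i-1,2i\}$, and set all parameters of unused units to zero. Every hidden unit takes the same value on the two members of each pair, and a cut unit is identically zero. Write $f'-f^\star$ as a combination of hidden units plus an affine part

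$$
A=c'+\langle y^S,S^\star\rangle+\langle y^Z,Z\rangle .
$$

Put $D_i^S=S^\star(X^{2i})-S^\star(X^{2i-1})$ and $D_i^Z=Z_{2i}-Z_{2i-1}$. The hypothesis on $f'$ gives

$$
\langle y^S,D_i^S\rangle+\langle y^Z,D_i^Z\rangle\ge1/2\qquad(i\le m/2).\tag{15}
$$

**Step 1: The affine part is visible in the risk.** Let $\Omega$ be the event that some unit is active on a fresh input. It depends only on $Z$ and has probability $o(1)$. Given $V$, the variable $A$ is Gaussian, so Cauchy–Schwarz gives $\mathbb E[A^2\mathbf 1_\Omega\mid V]\le\sqrt{3\mathbb P(\Omega)}\,\mathbb E[A^2\mid V]$. With $\Sigma=\operatorname{Cov}(S^\star)$, it follows that

$$
\mathcal E(f')\ge\mathbb E[A^2\mathbf 1_{\Omega^c}]\ge\tfrac12\big(\|\Sigma^{1/2}y^S\|^2+\|y^Z\|^2\big).\tag{16}
$$

**Step 2: The affine part is large.** Almost surely $D_i^S$ lies in the range of $\Sigma$, and $\mathbb E\|(\Sigma^\dagger)^{1/2}D_i^S\|^2\le2r$. By Markov's inequality and independence of the pairs, with high probability at least $m/4$ pairs have $\|(\Sigma^\dagger)^{1/2}D_i^S\|^2\le8r$. Since $m\ge n$, with high probability the matrix with rows $D_i^Z$ has operator norm at most $4\sqrt m$. Neither event depends on $f'$.

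If $\|\Sigma^{1/2}y^S\|^2\ge1/(128r)$, then (16) finishes the proof. Otherwise (15) gives $\langle y^Z,D_i^Z\rangle\ge1/4$ on those $m/4$ pairs. Then $m/64\le16m\|y^Z\|^2$, and (16) again gives a constant lower bound. ∎

**Remark F.2 (The weight bound is necessary).** Fix $\beta>0$. Replace each pair unit by the tent $\omega^{-1}[\sigma(x+\omega)-2\sigma(x)+\sigma(x-\omega)]$, where $x=\langle b_I,Z\rangle-\sqrt n-1$ and $\omega=2e^{-\beta n}$. The result is an interpolant with $3m/2$ units and budget $e^{\beta n}$. Each tent is bounded by $1$ and supported on a slab of probability at most $e^{-(1/4+\beta-o(1))n}$, so the risk exponent exceeds $1/4$. The proof above applies unchanged. Theorem 3.1 therefore does not extend to any exponential weight budget.

### F.4. Proof of Theorem 3.3(ii)

Let $\rho=\sqrt{2\kappa}$. Draw independent standard Gaussian vectors $G_\mu$, and set

$$
Y_\mu=\rho Z_\mu+\sqrt{1-\rho^2}\,G_\mu,\qquad u_\mu=Y_\mu/\|Y_\mu\| .
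$$

Then $Z_\mu=\rho Y_\mu+\sqrt{1-\rho^2}\,G'_\mu$, where $Y_\mu$ and $G'_\mu$ are independent standard Gaussian vectors. With high probability, for all $\mu$ and all $\nu\ne\mu$,

$$
|\langle u_\mu,Z_\mu\rangle-\rho\sqrt n|\le3\Gamma,\qquad
|\langle u_\mu,Z_\nu\rangle|\le\Gamma,\qquad
\big|\|Z_\mu\|-\sqrt n\big|\le2\Gamma .
$$

Put $\tau=\rho\sqrt n-4\Gamma$ and

$$
f=f^\star+\sum_\mu\frac{\delta_\mu}{\langle u_\mu,Z_\mu\rangle-\tau}\,\sigma(\langle u_\mu,Z\rangle-\tau).
$$

On the event above, $f$ lies in $\mathcal T_{\rm split}(W,B)$ and interpolates the facts. It also satisfies $\mathcal E(f)\lesssim e^{-\tau^2/2}=e^{-(\kappa-o(1))n}$.

The weights are functions of $(Y_\mu,\langle u_\mu,G'_\mu\rangle)_{\mu\le m}$. Given these variables, the component of $Z_\mu$ orthogonal to $u_\mu$ is centered Gaussian with covariance at most $I_n$. Consider any list of $T=e^{o(n)}$ unit vectors computed from the weights and independent randomness. By a union bound, with high probability every vector $e$ in the list and every $\mu$ satisfy

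$$
|\langle e,Z_\mu\rangle|\le\rho\sqrt n+3\Gamma+\sqrt{8\log(TM)}=\big(\sqrt{2\kappa}+o(1)\big)\|Z_\mu\| .\qquad∎
$$
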